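# SELF-VERIFYING PERFECT SAMPLING FOR ATTRACTIVE SPIN SYSTEMS WITHOUT A MONOTONE CHAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithms of Propp and Wilson and of Fill sample exactly from an attractive spin system and decide for themselves when to stop. Both rely on a monotone Markov chain, and both are slow when that chain is slow. Other samplers may be much faster, but they give no proof that they have converged.

We show that attractiveness of the *target* is enough for self-verification. Consider an attractive system on $n$ sites whose weights are positive and can be evaluated, and in which one spin flip changes the log weight by at most $B$. Take any untrusted sampling heuristic for the systems obtained by fixing the spins on an initial segment of the sites. Our algorithm returns an exact sample whatever the heuristic does. Its expected cost is at most a polynomial in $n$ and $B$ times the unknown effort at which the heuristic is accurate, to variation distance $1/(32n^4)$, on all of these systems. The exact sampler is not interruptible, but an approximate version has controlled user-impatience bias.

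The main tool is a two-sided bound on the log partition function. It is read off a random increasing path from the all-minus to the all-plus configuration. The bound holds for arbitrary guesses of the conditional probabilities and is an equality for correct ones. It also gives a polynomial-time checker for programs that approximately count independent sets in bipartite graphs.

## 1. Overview.

Fill [7, Section 3] identified the ideal cure for the convergence problem of Markov chain Monte Carlo as a *self-verifying* algorithm. Such an algorithm delivers an exact sample in about the time the underlying sampler needs, without being told what that time is. He and Propp and Wilson [18] achieved this for monotone chains, such as the Gibbs sampler of an attractive spin system.

At low temperature the Gibbs sampler can need exponential time. One then turns to tempering, to well-chosen starting states, to truncated expansions or to fitted models. These methods fall outside the guarantees of [7, 18]. If one of them misses a dominant phase, its output may show no sign of the failure.

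In this paper we restore self-verification for all such methods, with polynomial overhead. The target must be attractive and have positive weights. The cost depends on a bound for the single-site energies and on how well the method handles the system with an initial segment of its spins fixed. Correctness needs no assumption about the accuracy of the method.

Section 2 describes the setting. Section 3 reviews earlier work and states the two sampling theorems. The central inequality, Theorem 4.2, is proved in Section 4. We use it in Section 5 to certify approximate samples and in Section 6 to produce perfect ones. Section 7 treats bipartite independent sets and explains why the two main hypotheses are needed. Section 8 compares the new algorithm with those of [7, 18].

*Notation.* We write $[n]=\{1,\dots,n\}$, $S+v=S\cup\{v\}$ and $s_+=\max(s,0)$. The law of $Y$ is $\mathscr L(Y)$ and its entropy is $\operatorname{Ent}(Y)$. Variation distance is $\|\cdot\|$ and relative entropy is $\operatorname{KL}$. We use natural logarithms, and put
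$$\sigma(s)=\frac1{1+e^{-s}},\qquad \psi(s)=\ln(1+e^s),$$
so that $\psi'=\sigma$.

## 2. Attractive spin systems and their pinnings.

Identify a configuration with the set $S\subseteq[n]$ of sites whose spin is positive. Let $w(S)>0$ be its weight, and put
$$f=\ln w,\qquad Z=\sum_S w(S),\qquad \pi=w/Z.$$
The system is *attractive* if, for every $v$, the increment $f(S+v)-f(S)$ is nondecreasing in $S\not\ni v$. For positive weights this is the definition in [7]. It says that $f$ is supermodular.

Let $B\ge1$ bound the absolute values of all these increments. By monotonicity, such a bound can be found from $O(n)$ evaluations of $w$.

We charge unit cost for an evaluation of $w$, for an arithmetic operation or comparison on real numbers (including $\exp$ and $\ln$), and for a uniform random number. Finite precision is discussed in Remark 6.2.

EXAMPLE 2.1. The ferromagnetic Ising model with arbitrary external fields is attractive. So is the random-cluster model with $q\ge1$. For a third example, let $G$ be a bipartite graph with sides $[n]$ and $W$, and let $\Gamma(S)$ be the set of neighbors of $S$. The weight
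$$w(S)=2^{|W\setminus\Gamma(S)|}\tag{2.1}$$
is attractive, and $Z$ is the number of independent sets of $G$. A sample from $\pi$, together with a uniform subset of $W\setminus\Gamma(S)$, is a uniform independent set.

A *pinning* is a pair $(j,S)$ with $0\le j\le n$ and $S\subseteq[j]$. The corresponding *pinned system* has sites $j+1,\dots,n$ and weight $T\mapsto w(S\cup T)$. It is attractive, with the same bound $B$. Write $\pi_{j,S}$ for its distribution and $Z_j(S)$ for its partition function, and put $F_j=\ln Z_j$. Thus $F_0(\varnothing)=\ln Z$ and $F_n=f$.

For $S\subseteq[j-1]$ define the log odds
$$\theta_j(S)=F_j(S+j)-F_j(S).$$
If $X\sim\pi$, then $P(j\in X\mid X\cap[j-1]=S)=\sigma(\theta_j(S))$. Also
$$F_{j-1}(S)=F_j(S)+\psi(\theta_j(S)).\tag{2.2}$$
Comparing the two sums term by term gives $|\theta_j|\le B$. Summing out variables preserves log-supermodularity [1, 13], so $\theta_j$ is nondecreasing.

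## 3. Self-verification.

### 3.1. *Earlier work.*

For monotone chains, the running times in [7, 18] are controlled by the mixing time. Extensions to other chains [8, 11] need a way to detect coalescence, and the time to detection is not in general controlled by the mixing time. Algorithms for a completely unknown chain, such as that of Lovász and Winkler [16], must visit every state. Bhatnagar, Bogdanov and Mossel [2] proved complexity-theoretic hardness results for diagnosing the convergence of general chains.

Jerrum, Valiant and Vazirani [12] obtained exact samples from deterministic approximate counts. Göbel, Liu, Manurangsi and Pappik [9] obtained them from approximate samplers, by running an exhaustive correction with very small probability. We use both ideas in Section 6. Their reductions must be supplied with a valid error guarantee, such as a bound on the mixing time. Our aim is to do without one.

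For arbitrary attractive systems, Djolonga and Krause [5] gave efficiently computable upper bounds on $\ln Z$. Sharper ones come from the random perturbations of Hazan and Jaakkola [10]; see Shpakova and Bach [20]. These bounds can be in error by a constant multiple of $n$, so they cannot in general certify convergence.

Approximating $Z$ for (2.1) is the problem #BIS [6]. Liu and Yin [15] recently solved it, at fixed accuracy, in time $\exp(O(N^{1/3}\log^{4/3}N))$ on graphs with $N$ vertices. We do not improve that bound. We show that an answer obtained by any method can be *verified* with polynomially many further uses of that method.

### 3.2. *Main results.*

DEFINITION 3.1. A *heuristic* $\mathcal H$ is a randomized procedure that receives a pinning $(j,S)$ with $j<n$ and an *effort* $t$. At cost at most $t$ it returns a subset $\mathcal H(j,S,t)$ of $\{j+1,\dots,n\}$. Different calls use independent randomness. Let $\tau(\varepsilon)$ be the least $t\in\{1,2,4,\dots\}$ such that
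$$\|\mathscr L(\mathcal H(j,S,t))-\pi_{j,S}\|\le\varepsilon\quad\text{for every }(j,S),$$
with $\tau(\varepsilon)=\infty$ if there is no such $t$.

For example, $\mathcal H$ might run $t$ steps of a Markov chain, monotone or not, with stationary law $\pi_{j,S}$. If these chains have variation thresholds at most $\tau_1$ in the sense of [7], then $\tau(\varepsilon)\le2\tau_1\lceil\ln(1/\varepsilon)\rceil$. With good starting distributions $\tau$ can be far smaller.

The algorithms below are given $n$, $B$ and access to $w$ and $\mathcal H$. They are told nothing about $\tau$.

THEOREM 3.2. *There are an algorithm and a polynomial $Q$ with the following property. For every attractive system with positive weights and every heuristic, the algorithm halts with probability 1, its output has law exactly $\pi$, and its expected cost is at most*
$$Q(n,B)\,\min\Big\{\tau\Big(\frac1{32n^4}\Big),\,2^n\Big\}.$$

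The second theorem is for a user who may abandon a long run.

THEOREM 3.3. *There is an algorithm which, given also $\varepsilon,\delta\in(0,1)$, returns a number $\hat F$ and a configuration $Y$ at a random cost $K$. For every attractive system with positive weights and every heuristic:*

(a) $P(|\hat F-\ln Z|>\varepsilon)\le\delta$.

(b) *For every $c$ with $P(K\le c)>0$,*
$$\|\mathscr L(Y\mid K\le c)-\pi\|\le\varepsilon+\delta/P(K\le c).$$

(c) *$EK$ is at most a fixed polynomial in $n$, $B$, $1/\varepsilon$ and $\ln(1/\delta)$, multiplied by $\min\{\tau(\varepsilon^2/(32n^3)),2^n\}$.*

## 4. A certificate based on random insertion.

### 4.1. *Background.*

Let $\eta$ be a logistic random variable, so that $P(\eta<s)=\sigma(s)$. If $h$ denotes the binary entropy function, then
$$E(s-\eta)_+=\psi(s),\qquad -E\big[\eta\,1\{\eta<s\}\big]=\psi(s)-s\sigma(s)=h(\sigma(s)).\tag{4.1}$$

A list $(u_1,\dots,u_k)$ of distinct sites has *rungs* $C_a=\{u_1,\dots,u_a\}$, for $0\le a\le k$. The following inequality is due to Edmonds.

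LEMMA 4.1. *For a list of all $n$ sites, put $b(u_a)=f(C_a)-f(C_{a-1})$. Then*
$$f(S)\le f(\varnothing)+\sum_{u\in S}b(u)$$
*for every $S$, with equality if $S$ is a rung.*

PROOF. The difference $f(S)-f(\varnothing)$ is the sum of $f(S\cap C_a)-f(S\cap C_{a-1})$ over those $a$ with $u_a\in S$. By attractiveness, each term is at most $b(u_a)$. If $S$ is a rung, each term equals $b(u_a)$. □

So $n+1$ evaluations of $w$ bound the weight of every configuration, including those a heuristic would never find. For any one list the bound is crude. We shall construct a random list for which nothing is lost.

Two further ideas are borrowed. One is that $\ln Z$ is the value of a sequential optimization problem with random fields [10]. The other is that such a value can be bounded from above by means of martingale penalties [4, 19]. The new ingredient is the insertion process below. It produces the list and the martingale together, in polynomial time.

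### 4.2. *The insertion process.*

A *table* $\phi$ assigns a number $\phi_j(S)\in[-B,B]$ to each $j\in[n]$ and $S\subseteq[j-1]$. We regard it as a guess at $\theta$. It is *$\varepsilon$-accurate* if $|\phi_j(S)-\theta_j(S)|\le\varepsilon$ for all $j$ and $S$. It need not be monotone. Its estimate of $\ln Z$ is
$$\hat F(\phi)=f(\varnothing)+\sum_{j=1}^n\psi(\phi_j(\varnothing)).$$
By (2.2), $\hat F(\theta)=\ln Z$.

The process maintains a list, a *forecast* $g(u)$ for each site $u$ on the list, and a marked rung $Y$. Initially the list and $Y$ are empty.

Before step $j$, the list is an ordering $(u_1,\dots,u_{j-1})$ of $[j-1]$, with rungs $C_0,\dots,C_{j-1}$, and $Y=C_i$ for some $i$. Step $j$ runs as follows.

1. For $0\le a\le j-1$, put $z_a=\max_{a'\le a}\phi_j(C_{a'})$.

2. Draw a logistic $\eta_j$ and a uniform $\lambda_j\in[0,1]$, independently of each other and of the past. Put
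$$c_a=(1-\lambda_j)z_{a-1}+\lambda_jz_a\quad(1\le a\le j-1),\qquad A=\#\{a:c_a\le\eta_j\}.$$

3. Set $g(j)=z_A$. For $1\le a\le j-1$, add to $g(u_a)$ the amount
$$(z_a-z_{a-1})\,1\{A<a\}-\big[\psi(z_a)-\psi(z_{a-1})\big].\tag{4.2}$$

4. Insert $j$ into the list after its first $A$ entries. Add $j$ to $Y$ if $\eta_j<z_i$.

The new rungs are $C_0,\dots,C_A,C_A+j,\dots,C_{j-1}+j$. If $\eta_j<z_i$ then $A\le i$, and otherwise $A\ge i$. Hence $Y$ remains a rung.

After step $n$, compute $b$ from the final list as in Lemma 4.1, and compare it with the final forecasts:
$$D^+=\sum_u(b(u)-g(u))_+,\qquad D^-=\sum_u(g(u)-b(u))_+,\qquad D=D^++D^-.$$
One run reads $n(n+1)/2$ entries of the table and evaluates $w$ at $n+1$ points.

THEOREM 4.2. *Let $w$ be positive and attractive, and let $\phi$ be any table.*

(a) *We have*
$$\hat F(\phi)-ED^-\ \le\ \ln Z-\operatorname{KL}(\mathscr L(Y)\,\|\,\pi)\ \le\ \ln Z\ \le\ \hat F(\phi)+ED^+.$$
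*In particular, both $|\hat F(\phi)-\ln Z|$ and $\operatorname{KL}(\mathscr L(Y)\,\|\,\pi)$ are at most $ED$.*

(b) *On every run, $D\le4nB$. If $\phi$ is $\varepsilon$-accurate, then on every run $D\le n^2\varepsilon$.*

Taking $\phi=\theta$ shows that
$$\ln Z=\min_\phi\big\{\hat F(\phi)+ED^+\big\}.$$
The Gibbs variational principle turns any trial distribution into a lower bound on $\ln Z$. This formula turns any trial table into an upper bound, and it too is attained.

### 4.3. *Proof of correctness.*

Let $\mathscr F_j$ be the $\sigma$-field generated by $(\eta_k,\lambda_k)_{k\le j}$. Call $X\subseteq[n]$ a *threshold set* if
$$j\in X\iff\eta_j<\zeta_j,$$
where each $\zeta_j$ is $\mathscr F_{j-1}$-measurable. The marked rung $Y$ is a threshold set.

LEMMA 4.3. *Let $g$ denote the final forecasts. For every threshold set $X$ and every $j$,*
$$E\big[(g(j)-\eta_j)\,1\{j\in X\}\big]\le\psi(\phi_j(\varnothing)),$$
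*with equality when $X=Y$.*

PROOF. Consider step $j$, conditionally on $\mathscr F_{j-1}$. The numbers $c_a$ are nondecreasing in $a$, so $A<a$ exactly when $\eta_j<c_a$. Moreover, $c_a$ is uniform on $[z_{a-1},z_a]$. Therefore
$$P(A<a\mid\mathscr F_{j-1})=\int_0^1\sigma\big((1-\lambda)z_{a-1}+\lambda z_a\big)\,d\lambda.\tag{4.3}$$
Multiplying (4.3) by $z_a-z_{a-1}$ gives $\psi(z_a)-\psi(z_{a-1})$. Thus (4.2) has conditional mean zero.

This holds at every step, so each forecast is a martingale from the moment it is created. Since $1\{j\in X\}$ is $\mathscr F_j$-measurable, we may replace $g(j)$ in the lemma by its initial value
$$z_A=z_0+\sum_{a=1}^{j-1}(z_a-z_{a-1})\,1\{c_a\le\eta_j\}.$$

Now average over $\lambda_j$, on which $1\{j\in X\}$ does not depend. The $a$th term becomes the length of $[z_{a-1},z_a]\cap(-\infty,\eta_j]$. The average of $z_A$ is therefore the point of $[z_0,z_{j-1}]$ nearest to $\eta_j$. In other words,
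$$E[z_A-\eta_j\mid\mathscr F_{j-1},\eta_j]=(z_0-\eta_j)_+-(\eta_j-z_{j-1})_+.\tag{4.4}$$

The product of (4.4) and $1\{\eta_j<\zeta_j\}$ is at most $(z_0-\eta_j)_+$. Equality holds if $z_0\le\zeta_j\le z_{j-1}$, which is the case for $Y$. Finally $z_0=\phi_j(\varnothing)$, and (4.1) completes the proof. □

PROOF OF THEOREM 4.2(a). For a threshold set $X$, put
$$J(X)=E\Big[f(X)-\sum_{j\in X}\eta_j\Big].$$
Lemmas 4.1 and 4.3 give
$$J(X)\le f(\varnothing)+E\sum_{j\in X}(b(j)-\eta_j)\le\hat F(\phi)+E\sum_{j\in X}(b(j)-g(j)).$$
For $X=Y$ both inequalities are equalities. Hence
$$J(X)\le\hat F(\phi)+ED^+,\qquad J(Y)\ge\hat F(\phi)-ED^-.\tag{4.5}$$

By (4.1),
$$-E\sum_{j\in X}\eta_j=\sum_jE\,h(\sigma(\zeta_j)).$$
The $j$th term on the right is the conditional entropy of $1\{j\in X\}$ given $\mathscr F_{j-1}$. The set $X\cap[j-1]$ is $\mathscr F_{j-1}$-measurable, so the chain rule shows that the sum is at most $\operatorname{Ent}(X)$. Equality holds if each $\zeta_j$ is a function of $X\cap[j-1]$. Thus
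$$J(X)\le Ef(X)+\operatorname{Ent}(X)=\ln Z-\operatorname{KL}(\mathscr L(X)\,\|\,\pi).\tag{4.6}$$
With $X=Y$, (4.5) and (4.6) give the first inequality of the theorem. The second says that relative entropy is nonnegative.

For the third, define $X$ recursively by $\zeta_j=\theta_j(X\cap[j-1])$. Then $X\sim\pi$ and equality holds in (4.6), so $J(X)=\ln Z$. Now apply (4.5). □

The set $X$ in the last paragraph appears only in the proof. The algorithm never needs to find it.

PROOF OF THEOREM 4.2(b). The amount (4.2) has absolute value at most $z_a-z_{a-1}$, and these differences sum to at most $2B$. The new forecast has absolute value at most $B$. Hence the final forecasts satisfy $\sum_u|g(u)|\le3nB$. Since $\sum_u|b(u)|\le nB$, we get $D\le4nB$.

Now suppose that $\phi$ is $\varepsilon$-accurate. For $u\in[j]$, let $\beta_j(u)$ be the increment of $F_j$ at $u$ along the list obtained after step $j$. Then $\beta_n=b$.

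Consider step $j$, and write $y_a=\theta_j(C_a)$. Clearly $\beta_j(j)=y_A$. The site $j$ is placed before $u_a$ exactly when $A<a$, so
$$\beta_j(u_a)=F_j(C_a)-F_j(C_{a-1})+(y_a-y_{a-1})\,1\{A<a\}.$$
By (2.2),
$$\beta_{j-1}(u_a)=F_j(C_a)-F_j(C_{a-1})+\psi(y_a)-\psi(y_{a-1}).$$
Thus $\beta$ follows the same update rule as $g$, with $y$ in place of $z$.

Since $y_a$ is nondecreasing in $a$, taking running maxima preserves accuracy: $|z_a-y_a|\le\varepsilon$. The functions $\psi(s)$ and $s-\psi(s)$ are both 1-Lipschitz. So the updates of $g$ and $\beta$ differ by at most $2\varepsilon$ at each old site, and their values at the new site differ by at most $\varepsilon$. Therefore
$$D\le\sum_{j=1}^n(2j-1)\varepsilon=n^2\varepsilon.\qquad\square$$

### 4.4. *A test.*

For $\alpha,\delta\in(0,1)$, the procedure $\mathrm{Test}(\alpha,\delta)$ makes
$$R=\lceil4nB\alpha^{-1}\ln(1/\delta)\rceil$$
independent runs of the insertion process with the same table. The table *passes* if $D\le\alpha$ in every run.

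COROLLARY 4.4. *An $(\alpha/n^2)$-accurate table always passes. A table with $ED>2\alpha$ passes with probability at most $\delta$.*

PROOF. The first claim follows from Theorem 4.2(b). For the second, $ED\le\alpha+4nB\,P(D>\alpha)$. Each run therefore fails with probability greater than $\alpha/(4nB)$. □

A table restricts to a table for each pinned system. The corollary holds for those systems with the same $R$, since they have at most $n$ sites.

## 5. From a heuristic to certified samples.

### 5.1. *Building tables.*

Fix $\alpha\in(0,1)$, and put
$$\varepsilon_0=\frac{\alpha}{16n^3},\qquad N=\lceil3n\varepsilon_0^{-2}\rceil.$$
We use the standard reduction from counting to sampling [12].

To estimate $F_j(S)$ at effort $t$, start with $T=S$. For $i=j+1,\dots,n$, call $\mathcal H(i-1,T,t)$ a total of $N$ times, and add $i$ to $T$ if more than half of the outputs contain it. Let $\hat q_i\ge1/2$ be the fraction of outputs that agree with the decision. The estimate is
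$$f(T)-\sum_{i>j}\ln\hat q_i,$$
where $T$ is the final set.

For $0\le r<n$, define a random table $\phi^r$ as follows. To obtain $\phi^r_j(S)$, estimate $F_j(S+j)$ and $F_j(S)$ at effort $2^r$, subtract, and truncate to $[-B,B]$. Different entries use independent calls. An entry is computed only when it is first needed, and is then stored. In the analysis we may regard all entries as drawn in advance.

Finally let $\phi^n=\theta$, computed by exhaustive summation if it is ever needed. At every level $r\le n$, reading an entry costs $O(nN2^r)$.

To *search* means to apply $\mathrm{Test}(\alpha,\delta)$ to $\phi^0,\phi^1,\dots$ in turn, until one passes. The table $\phi^n$ always passes.

LEMMA 5.1. (a) *Given the tables, a search for any fixed pinned system stops at a table with $ED>2\alpha$ with probability at most $n\delta$.*

(b) *There is a level $L$, determined by the tables, beyond which no search for any pinned system goes, and*
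$$E\,2^L\le2\min\{\tau(\varepsilon_0),2^n\}.$$

PROOF. Part (a) follows from Corollary 4.4 and a union bound over $r<n$.

For (b), let $L$ be the first level whose table is $(\alpha/n^2)$-accurate. Then $L\le n$, and no search goes beyond $L$. It remains to treat the case $\tau(\varepsilon_0)=2^r$ with $r<n$.

The table $\phi^r$ involves at most $2n2^n$ empirical frequencies. By Hoeffding's inequality, all of them are within $\varepsilon_0$ of their conditional means, except with probability at most
$$2n2^n\cdot2e^{-6n}\le2^{-n}.$$
Suppose that they are. Let $q_i$ be the true conditional probability of the decision made at site $i$, so that $F_j(S)=f(T)-\sum_{i>j}\ln q_i$. Then $|\hat q_i-q_i|\le2\varepsilon_0\le1/4$. Both numbers are thus at least $1/4$, and
$$|\ln\hat q_i-\ln q_i|\le8\varepsilon_0.$$
Every entry of $\phi^r$ therefore has error at most $16n\varepsilon_0=\alpha/n^2$, so $L\le r$. It follows that $E\,2^L\le2^r+1$. □

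### 5.2. *Proof of Theorem 3.3.*

Take $\alpha=\varepsilon^2/2$. Search for the unpinned system, using $\delta/n$ in place of $\delta$. Let $\phi$ be the table that passes. Return $\hat F(\phi)$ and the marked rung $Y$ of one fresh run with $\phi$.

Pad each test, and the final run, to its worst-case cost. Then $K$ is a function of the level at which the search stops.

Except on an event of probability at most $\delta$, the selected table has $ED\le\varepsilon^2$. Theorem 4.2(a) now gives (a).

For (b), condition on the tables and on the randomness of the tests. This determines $K$ and the exceptional event. Off that event, Theorem 4.2(a) and Pinsker's inequality put the conditional law of $Y$ within $\varepsilon$ of $\pi$. Averaging over $\{K\le c\}$ gives (b).

Part (c) follows from Lemma 5.1(b). □

## 6. A perfect sampler.

### 6.1. *The algorithm.*

In this section we take
$$\alpha=\frac1{2n},\qquad\gamma=(2n+2)^{-2n},\qquad\delta=\frac{\gamma e^{-nB}}{3n^2},$$
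so that $\varepsilon_0=1/(32n^4)$.

To *estimate* a pinning $(j,S)$, perform a search for that pinned system, with fresh randomness in the tests. If the search stops at level $r$, return
$$\hat Z_j(S)=\exp\Big(f(S)+\sum_{i>j}\psi(\phi_i^r(S))\Big).$$
For $j=n$ simply return $w(S)$. Write $\hat Z=\hat Z_0(\varnothing)$.

Since $\psi(B)-\psi(-B)=B$, we always have
$$|\ln\hat Z_j(S)-F_j(S)|\le nB.\tag{6.1}$$
By Lemma 5.1(a) and Theorem 4.2(a), whatever the tables are,
$$P\big(|\ln\hat Z_j(S)-F_j(S)|>1/n\ \big|\ \text{tables}\big)\le n\delta.\tag{6.2}$$

The algorithm performs independent trials, each with new tables, until one of them produces output. A trial takes the fast branch with probability $1-\gamma$ and the slow branch with probability $\gamma$.

*Fast branch.* Compute $\hat Z$ and set $X=\varnothing$. For $j=1,\dots,n$, estimate $(j,X)$ and $(j,X+j)$, and add $j$ to $X$ with probability
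$$\frac{\hat Z_j(X+j)}{\hat Z_j(X)+\hat Z_j(X+j)}.$$
Let $\hat\mu(X)$ be the product of the probabilities of the $n$ decisions made. Output $X$ with probability
$$\min\Big\{1,\ \frac{e^{-3}w(X)}{\hat Z\,\hat\mu(X)}\Big\}.$$

No pinning is estimated twice. Given the tables, we may therefore imagine that all pinnings are estimated independently in advance, and this defines $\hat\mu(S)$ for every $S$. With expectations conditional on the tables, put
$$m(S)=E\min\big\{\hat\mu(S),\ e^{-3}w(S)/\hat Z\big\},\qquad\kappa=e^{-3}E[Z/\hat Z].$$
Then $m(S)$ is the conditional probability that the fast branch outputs $S$.

*Slow branch.* Fill in all the tables. Compute $\pi$, $m$ and $\kappa$ exactly, as described in Section 6.3. Output $S$ with probability
$$\frac{1-\gamma}{\gamma}\,\big[\kappa\pi(S)-m(S)\big],\qquad S\subseteq[n],\tag{6.3}$$
and output nothing with the remaining probability.

### 6.2. *Proof of correctness.*

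LEMMA 6.1. *For all tables and all $S$,*
$$0\le\kappa\pi(S)-m(S)\le\gamma\pi(S).$$
*Moreover, $\kappa\ge e^{-4}/2$.*

PROOF. We have
$$\kappa\pi(S)-m(S)=E\big(e^{-3}w(S)/\hat Z-\hat\mu(S)\big)_+.$$
The random variable on the right depends on $2n+1$ estimates. If each has logarithmic error at most $1/n$, then
$$\hat\mu(S)\ge e^{-2}\pi(S)\ge e^{-3}w(S)/\hat Z,$$
and the variable vanishes. By (6.2), the contrary event has probability at most $3n^2\delta$. By (6.1), the variable never exceeds $e^{nB}\pi(S)$. Its mean is thus at most $3n^2\delta e^{nB}\pi(S)=\gamma\pi(S)$.

Finally, (6.2) gives $\kappa\ge e^{-4}(1-n\delta)\ge e^{-4}/2$. □

By the lemma, the numbers (6.3) are nonnegative and have sum at most 1. The slow branch is therefore well defined.

The choice of branch is independent of the tables. Given the tables, a trial outputs $S$ with probability
$$(1-\gamma)m(S)+(1-\gamma)\big[\kappa\pi(S)-m(S)\big]=(1-\gamma)\kappa\,\pi(S).\tag{6.4}$$
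After averaging over the tables, this is still proportional to $\pi(S)$. Each trial succeeds with probability at least $e^{-4}/4$. Hence the algorithm halts with probability 1, and its output has law $\pi$.

### 6.3. *Performance.*

The fast branch makes at most $2n+1$ searches. By Lemma 5.1(b), its expected cost is
$$O\big(n\cdot R\cdot n^2\cdot nN\cdot\min\{\tau(\varepsilon_0),2^n\}\big).$$
Here $N=O(n^9)$ and $R=O(n^3B(B+\ln n))$.

In the slow branch, filling in the tables and computing $\pi$ cost at most a polynomial times $4^n$.

For a given table and pinning, $D$ is determined by the sequence of insertion positions. There are at most $n!$ such sequences, and their probabilities are given explicitly by (4.3). So we can compute each passing probability $P(D\le\alpha)^R$. This gives the law of every estimate, and each estimate takes at most $n+1$ values. We then obtain $\kappa$ directly, and each $m(S)$ as a sum of at most $(n+1)^{2n+1}$ terms.

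The whole slow branch thus costs at most a polynomial in $n$ and $B$ times
$$4^n+2^nn!+2^n(n+1)^{2n}\le3/\gamma.$$
It is taken with probability $\gamma$, so its contribution to the expected cost of a trial is polynomial.

The trials are independent and identically distributed, and their expected number is at most $4e^4$. Wald's identity completes the proof of Theorem 3.2. □

REMARK 6.2. For rational weights of polynomial length, finite precision suffices. Draw the insertion positions from rational approximations to (4.3), close enough to change the law of a run by at most $\alpha/(8nB)$, and double $R$. Compute $D$ to within $\alpha/4$ and compare it with $3\alpha/4$. Corollary 4.4 then holds, with the required accuracy changed to $\alpha/(2n^2)$.

In the sampler, round the estimates to rationals and replace $e^{-3}$ by a smaller rational constant. Replace $\gamma$ by a fixed power of itself, to pay for exact rational arithmetic in the slow branch. Identity (6.4) remains exact, because that branch computes $m$ and $\kappa$ for the procedure actually used.

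## 7. Consequences and limits.

### 7.1. *Independent sets in bipartite graphs.*

Write $i(G)$ for the number of independent sets of $G$. For the weight (2.1), $Z_j(S)=i(G_{j,S})$, where $G_{j,S}$ is obtained from $G$ by deleting $[j]\cup\Gamma(S)$.

Programs for exact counting can be checked by the algebraic method of Lund, Fortnow, Karloff and Nisan [17], which needs exact answers. The next result is a checker for approximate answers, in the spirit of Blum and Kannan [3].

COROLLARY 7.1. *Let $\varepsilon,\delta\in(0,1)$, and let $\mathcal P$ be any program that assigns positive numbers to bipartite graphs. There is a randomized checker which, given $G$ with sides $[n]$ and $W$, calls $\mathcal P$ only on induced subgraphs of $G$ and behaves as follows.*

(a) *If $|\ln\mathcal P(G')-\ln i(G')|\le\varepsilon/(8n^2)$ for every induced subgraph $G'$, it accepts.*

(b) *If $|\ln\mathcal P(G)-\ln i(G)|>\varepsilon$, it rejects with probability at least $1-\delta$.*

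*Its running time and its number of calls are polynomial in the size of $G$, in $1/\varepsilon$ and in $\ln(1/\delta)$.*

PROOF. Let $\phi_j(S)$ be $\ln\mathcal P(G_{j,S+j})-\ln\mathcal P(G_{j,S})$, truncated to $[-B,B]$. Accept if $\phi$ passes $\mathrm{Test}(\varepsilon/4,\delta)$ and
$$|\hat F(\phi)-\ln\mathcal P(G)|\le\varepsilon/2.$$

In case (a), the table is $\varepsilon/(4n^2)$-accurate, so it passes. The displayed difference is at most $\varepsilon/4+\varepsilon/8$.

In case (b), the displayed inequality would force $|\hat F(\phi)-\ln i(G)|>\varepsilon/2$. Then $ED>\varepsilon/2$ by Theorem 4.2(a), and Corollary 4.4 applies. □

Since the heuristic need not be trusted, it may try all programs, as in Levin's universal search [14].

COROLLARY 7.2. *There is an explicit algorithm that outputs an exactly uniform independent set of any bipartite graph, and whose expected cost is polynomial if #BIS has a fully polynomial randomized approximation scheme (FPRAS).*

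PROOF. At effort $2^r$, let $\mathcal H$ spend that effort simulating the $k$th randomized program on input $(G,j,S)$, where $2^k$ is the largest power of 2 dividing $r+1$. If no valid output appears, return $\varnothing$. Apply Theorem 3.2 and Example 2.1.

If an FPRAS exists, then by [12] some program $k$ samples every $\pi_{j,S}$ to the required accuracy in polynomial time. That program is tried once in every $2^{k+1}$ levels, and $k$ is a constant. So $\tau(1/(32n^4))$ is polynomial. □

### 7.2. *The role of the hypotheses.*

Without attractiveness, even approximate self-verification needs exponential time.

PROPOSITION 7.3. *Let $\mathcal H$ return uniformly random subsets. Suppose that an algorithm using $\mathcal H$ has output within variation distance $1/4$ of $\pi$ for every positive weight, attractive or not, with $B=4$. Then on $w\equiv1$, for which $\mathcal H$ is exact, its expected number of evaluations of $w$ is at least $e^{n/8}/4-1$.*

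PROOF. For $T\subseteq[n]$, let
$$w_T(S)=\exp\big((n-4|S\triangle T|)_+\big).$$
This weight equals 1 outside the ball $\{S:|S\triangle T|<n/4\}$. The ball has probability at least $e^n/(e^n+2^n)\ge1/2$, so the output on $w_T$ lies in it with probability at least $1/4$.

The runs on $w_T$ and on $w\equiv1$ agree until a point of the ball is queried. Hence the run on $w\equiv1$ queries or outputs a point of the ball with probability at least $1/4$.

For uniform $T$, a fixed point lies in the ball with probability at most $e^{-n/8}$, by Hoeffding's inequality. Averaging over $T$ gives the result. □

One would also like $\tau$ to refer only to the unpinned system. Such an improvement would settle the complexity of #BIS.

PROPOSITION 7.4. *Suppose that an algorithm samples exactly from every attractive system with positive rational weights, for every heuristic. Suppose also that, for some constant $c\ge1$, its expected number of bit operations is polynomial whenever*
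$$\|\mathscr L(\mathcal H(0,\varnothing,1))-\pi\|\le n^{-c}.$$
*Then #BIS has an FPRAS.*

PROOF. Let $w$ be as in (2.1), with $n\ge12$. For $M=2^kw([n])$ with $k\ge0$, obtain $w_M$ by raising the weight of $[n]$ to $M$. This preserves attractiveness. Let $\mathcal H$ always set every free spin to plus.

Run the algorithm on $w_M$ for four times its polynomial bound, and record whether it has output $[n]$. If $M\ge n^cZ$, the heuristic is accurate, and this happens with probability at least $3/4-1/12=2/3$. If $M\le Z/3$, exactness bounds the probability by $1/3$.

For $k=0,1,\dots$, repeat the experiment and take a majority vote. With high probability, the first $M$ to win its vote lies in $(Z/3,\,2n^cZ]$. Only polynomially many values of $k$ are needed. So we can approximate $i(G)$ within a polynomial factor.

Apply this to $\ell$ disjoint copies of $G$ and take the $\ell$th root. A suitable $\ell=O(\varepsilon^{-1}\ln(n/\varepsilon))$ gives relative error $\varepsilon$. □

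## 8. Comparison of algorithms.

*Underlying ideas.* The algorithms of [7, 18] use two coupled trajectories to certify that a monotone chain has forgotten its starting state. The insertion process follows an entire increasing sequence of configurations from $\varnothing$ to $[n]$, and certifies a value of the free energy. Its guarantee concerns the sampler built from the table, and not the raw output of the heuristic.

*Applicability.* The earlier algorithms need a monotone chain, but they do not need to evaluate its stationary weights. Ours needs to evaluate attractive weights, and accepts any heuristic.

*Performance.* The earlier bounds involve the mixing time of one chain from its worst starting state. Ours involves the accuracy of any chosen method on its worst pinning. Neither quantity always dominates the other. Our overhead is much larger: the proof gives $Q=O(n^{17}B^2)$, which we have not tried to optimize. Much of it comes from converting samples into a table. When a table is available directly, as with a fitted autoregressive model, one observation of $D$ takes only $O(n^2)$ look-ups.

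*Impatience.* Fill's algorithm has no user-impatience bias, and Theorem 3.3 bounds the bias of our approximate sampler. Our perfect sampler, like that of Propp and Wilson, must be run to completion. We do not know whether it can be made interruptible with polynomial overhead.
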